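\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theor]{Definition}
\newtheorem{remark}[theor]{Remark}

\begin{document}

\title{Negatively associated increments in planar log-concave gradient models, with applications to random observation times and random growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when the increments of a random height function along a cycle of a finite graph must be negatively dependent. They are negatively associated for all log-concave edge weights if and only if the cycle is not crossed by two disjoint paths. In particular, this holds around a face of a planar graph. As consequences, we prove negative association for the times between departures from exponential queues in series started empty, for the totally asymmetric exclusion process started from the step configuration, and for the spatial increments of the Airy$_2$ process and of the narrow wedge solution of the KPZ equation. We also obtain a large class of observation times with negatively superadditive dependent gaps, to which the known limit theorem for the least squares estimator applies.
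\end{abstract}

\section{Introduction}

In this paper, we identify a mechanism that makes the successive increments of a random sequence negatively dependent. Let $G=(V,E)$ be a finite graph and let $\phi=(\phi_v)_{v\in V}$ be a random function, with integer or real values, whose law is proportional to
\begin{equation}\label{model}
\prod_{e=(x,y)\in E}p_e(\phi_y-\phi_x),
\end{equation}
where the weights $p_e$ are log-concave. We observe $\phi$ along a cycle $v_0,v_1,\dots,v_n=v_0$ and study the increments $\eta_j=\phi_{v_j}-\phi_{v_{j-1}}$. All other values of $\phi$ are hidden.

The question comes from inference at random times. Araya et al.~\cite{araya} estimate a linear trend under jittered and renewal sampling. Bertin, Torres and Viitasaari \cite{BTV} find the almost sure limit of the rescaled least squares error when the gaps between observations are negatively superadditive dependent (NSD). This notion is due to Hu \cite{hu}, and Christofides and Vaggelatou \cite{CV} show that it follows from negative association (NA). Many limit theorems are available under these hypotheses (see \cite{BS,BTV} and their references). However, the hypotheses are hard to verify when the times are produced by a system with interactions. The dependent gaps used in \cite{BTV} are instead built from a prescribed covariance matrix.

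Few general methods for proving NA are known; see Pemantle \cite{pem}. Joag-Dev and Proschan \cite{JP} treat Gaussian vectors with nonpositive correlations, and independent log-concave variables conditioned on their sum. The latter is model \eqref{model} when $G$ is just a cycle. Feder and Mihail \cite{FM} treat balanced matroids. Borcea, Br\"and\'en and Liggett \cite{BBL} use stable polynomials to prove NA for the symmetric exclusion process started from a product measure. Asymmetric exclusion does not preserve negative dependence in general \cite{lig}. Whether it is NA when started from the step configuration is a question which, to our knowledge, goes back to Liggett. For gradient models and line ensembles, the familiar structural properties concern the heights. They include stochastic monotonicity (Sheffield \cite{shef}, Corwin and Hammond \cite{CH}) and log-concavity (Baslingker, Krishnapur and Madiman \cite{BKM}). These properties do not determine the sign of the correlation between two separated increments, as an example in Section~\ref{sec:ex} shows.

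We prove that this sign is governed by the topology of the graph. The vector $(\eta_1,\dots,\eta_n)$ is NA for all log-concave weights if and only if no two disjoint paths join alternating pairs of vertices of the cycle. The basic case is a cycle that bounds a face of a planar graph. The theorem needs no symmetry, homogeneity or exact solvability.

Several growth models are known to be boundaries of hidden planar surfaces, or limits of such boundaries. Through these representations we obtain NA for
\begin{itemize}
\item the times between departures from any number of exponential queues in series, started empty;
\item the totally asymmetric simple exclusion process (TASEP) started from the step configuration, at each fixed time, which settles the totally asymmetric case of the question above;
\item the stationary state of the open TASEP with boundary rates $\alpha,\beta\le1$ such that $\alpha+\beta\ge 1$;
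\item the spatial increments of the Airy$_2$ process and of the narrow wedge solution of the Kardar--Parisi--Zhang (KPZ) equation, whose covariance functions are therefore nonincreasing and convex.
\end{itemize}
We are not aware of earlier proofs of these statements.

The main step is a coupling in which raising one increment by one unit lowers exactly one other increment along the cycle. It is constructed vertex by vertex, as in the disagreement percolation of van den Berg and Maes \cite{BM}, along an interface similar to the harmonic explorer of Schramm and Sheffield \cite{SS}. We then adapt the induction of Feder and Mihail \cite{FM}. The structure theorem of Robertson and Seymour \cite{RS} reduces general graphs to planar ones.

The model, the assumptions and the results are stated in Section~\ref{sec:model}. Section~\ref{sec:ex} contains examples that can be computed by hand, and all proofs are collected in Section~\ref{sec:proofs}.

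\section{Gradient models with negatively dependent increments}\label{sec:model}

We first recall the two notions of dependence. Monotonicity of a function of several variables is always coordinatewise, and $\vee$, $\wedge$ denote coordinatewise maximum and minimum.

\begin{defi}[Joag-Dev and Proschan \cite{JP}]
A random vector $X=(X_1,\dots,X_n)$ is NA if
$$\Cov\big(f(X_i,i\in I),\,g(X_j,j\in J)\big)\le0$$
for all disjoint sets $I,J$ and all bounded measurable nondecreasing functions $f,g$. An infinite family is NA if all its finite subfamilies are.
\end{defi}

\begin{defi}[Hu \cite{hu}]
Let $X^*$ have independent coordinates and the same marginals as $X$. The vector $X$ is NSD if $\E f(X)\le\E f(X^*)$ whenever the expectations exist and $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$.
\end{defi}

\begin{remark}\label{rem:closure}
NA implies NSD \cite{CV}. It is preserved by taking subvectors, by applying nondecreasing functions to disjoint groups of coordinates, by changing the sign of the whole vector, and by convergence in law \cite{BS,JP}. By truncation, the defining inequality extends to square integrable $f$ and $g$.
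\end{remark}

Let $G=(V,E)$ be a finite connected simple graph, with an arbitrary orientation of each edge. Let $\cC=(v_0,\dots,v_{n-1})$, $n\ge3$, be a cycle of the unoriented graph, and put $v_n=v_0$. The state space $\mathbb S$ is either $\Z$ with counting measure or $\R$ with Lebesgue measure. On the weights $p_e:\mathbb S\to[0,\infty)$ we make two assumptions.
\begin{itemize}
\item[$(A_1)$] Each $p_e$ is log-concave. For $\mathbb S=\Z$ this means that its support is an interval and $p_e(l)^2\ge p_e(l-1)p_e(l+1)$ for all $l$.
\item[$(A_2)$] The total mass of \eqref{model} on $\{\phi\in\mathbb S^V:\phi_{v_0}=0\}$ is positive and finite.
\end{itemize}
We normalize \eqref{model} to a probability on this set and write
$$\eta_j=\phi_{v_j}-\phi_{v_{j-1}},\qquad j=1,\dots,n.$$
Hard constraints are allowed, since indicators of intervals are log-concave. Adding an edge with $p_e\equiv1$ does not change the law.

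The third assumption concerns only the graph. A \emph{cross} of $\cC$ is a pair of vertex-disjoint paths, one from $v_i$ to $v_k$ and one from $v_j$ to $v_l$, where $0\le i<j<k<l<n$, which meet $\cC$ only at their ends.
\begin{itemize}
\item[$(A_3)$] The cycle $\cC$ has no cross.
\end{itemize}
This holds whenever $G$ can be drawn in the plane with $\cC$ bounding a face. The following is our main result.

\begin{theor}\label{thm:main}
\begin{itemize}
\item[(a)] Under $(A_1)$ to $(A_3)$, the vector $(\eta_1,\dots,\eta_n)$ is NA, and hence NSD.
\item[(b)] If $(A_3)$ fails, there are weights on $\Z$ satisfying $(A_1)$ and $(A_2)$ for which two distinct increments have positive covariance.
\end{itemize}
\end{theor}

\begin{remark}\label{rem:lines}
Consider integer-valued lines $h_k(0),\dots,h_k(m)$, $k=1,\dots,K$, with $m\ge2$ and $h_1(0)=0$. Put log-concave weights on the steps $h_k(j)-h_k(j-1)$ and on the distances $h_k(j)-h_{k+1}(j)$, and assume $(A_2)$. The graph is a rectangular grid. After adding an edge between the two ends of the first line, that line and the new edge bound a face. Hence the steps of $h_1$ are NA. The endpoints of the lines may also be fixed, by putting point masses on the new edge and on the edges of the two end columns.
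\end{remark}

We turn to the applications. Let $n,K\ge2$ and $\theta_{jk}=\gamma_j+\delta_k>0$ for $1\le j\le n$, $1\le k\le K$. Let $\Pi_j$ be the set of lattice paths from $(1,1)$ to $(j,K)$ with steps $(1,0)$ and $(0,1)$. For independent exponential variables $s_{jk}$ with rates $\theta_{jk}$, set
\begin{equation}\label{lpp}
F_j=\max_{\omega\in\Pi_j}\sum_{(i,k)\in\omega}s_{ik}.
\end{equation}
This is the time at which customer $j$ leaves a series of $K$ first-come first-served stations, when all customers initially wait at the first station and $s_{jk}$ are the service times. If $\gamma_j=0$ for all $j$, the first station is a Poisson source feeding $K-1$ initially empty queues. The positive temperature version is the free energy of the log-gamma polymer,
\begin{equation}\label{polymer}
F_j=\log\sum_{\omega\in\Pi_j}\prod_{(i,k)\in\omega}w_{ik},
\end{equation}
where the $1/w_{jk}$ are independent gamma variables with shapes $\theta_{jk}$ and unit scale.

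\begin{theor}\label{thm:queue}
In both models \eqref{lpp} and \eqref{polymer}, the vector $(F_1,F_2-F_1,\dots,F_n-F_{n-1},-F_n)$ is NA.
\end{theor}

In the TASEP, each particle jumps one site to the right at rate one, provided that site is empty. The step configuration on $\Z$ has particles exactly at the negative integers. In the open TASEP on $\{1,\dots,n\}$, particles also enter at site $1$ with rate $\alpha$ and leave from site $n$ with rate $\beta$.

\begin{theor}\label{thm:tasep}
\begin{itemize}
\item[(a)] For the TASEP on $\Z$ started from the step configuration, and for each $T>0$, the occupation variables at time $T$ are NA.
\item[(b)] Let $\alpha,\beta\in(0,1]$ and $\alpha+\beta\ge1$. For each $n\ge2$, the occupation variables of the open TASEP are NA under its stationary law.
\end{itemize}
\end{theor}

Next, let $X$ be one of the following two processes on $\R$. The first is the Airy$_2$ process of Pr\"ahofer and Spohn \cite{PS}. The second is
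$$X(x)=\log\mathcal Z(T,x)+\frac{x^2}{2T},$$
where $T>0$ is fixed and $\mathcal Z$ solves $\partial_T\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot{\mathcal W}$, with space-time white noise $\dot{\mathcal W}$ and a Dirac mass at $0$ as initial condition. Thus $\log \mathcal Z$ is the narrow wedge solution of the KPZ equation. Both processes are stationary and square integrable \cite{ACQ,CG,PS}. We write $R(x)=\Cov(X(0),X(x))$.

\begin{theor}\label{thm:kpz}
For either process $X$ the following hold.
\begin{itemize}
\item[(a)] For all $x_1<\dots<x_m$, the vector
$$\big(X(x_1),\,X(x_2)-X(x_1),\,\dots,\,X(x_m)-X(x_{m-1}),\,-X(x_m)\big)$$
is NA.
\item[(b)] The function $R$ is nonincreasing and convex on $[0,\infty)$.
\item[(c)] Let $b>0$ and $d\ge0$. Let $f$ and $g$ be functions of the increments of $X$ along finite partitions of $[-b,0]$ and $[d,d+b]$ respectively, both $1$-Lipschitz in each argument. Then
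$$|\Cov(f,g)|\le R(d)-2R(d+b)+R(d+2b),$$
with equality when $f$ and $g$ are the total increments.
\end{itemize}
\end{theor}

The bound in (c) does not depend on the partitions. Thus the two-point function controls the dependence between arbitrarily many increments in two separate windows.

Finally, we return to the regression model of \cite{BTV},
$$Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad \tau_i=t_1+\dots+t_i,\qquad
\hat a_N=\frac{\sum_{i\le N}\tau_iY_{\tau_i}}{\sum_{i\le N}\tau_i^2}.$$
It is proved there that, if $W$ is almost surely continuous, $\E t_j=1/N$, $\E t_j^{2+r}\le CN^{-2-r}$ for some $r,C>0$, and the gaps $t_j$ are NSD, then
\begin{equation}\label{lse}
N(\hat a_N-a)\to3\int_0^1(W_1-W_s)\,ds\qquad\text{almost surely.}
\end{equation}

\begin{cor}\label{cor:lse}
For each $N$, take a real-valued model satisfying $(A_1)$ to $(A_3)$ in which $n>N$ and $\eta_1,\dots,\eta_N$ are almost surely positive. Put $t_j=\eta_j/(N\E\eta_j)$ for $j\le N$. Then \eqref{lse} holds for every almost surely continuous $W$.
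\end{cor}

\begin{remark}
The applications rest on log-concave planar representations, and this limits their scope. We make no claim for general service times or for the flat initial condition. We also do not settle the partially asymmetric exclusion process. Its line ensemble lacks the monotonicity used in Lemma~\ref{lem:sandwich} below; see Corwin and Dimitrov \cite{CD}.
\end{remark}

\section{Examples}\label{sec:ex}

The following cases illustrate the results and the role of the assumptions.

\medskip\noindent\textbf{A square with two diagonals.}
Let $n=4$ and $\mathbb S=\R$. Give the sides the weight $e^{-x^2/2}$ and the diagonals the weights $e^{-\kappa_1x^2/2}$ and $e^{-\kappa_2x^2/2}$. The weighted Laplacian has eigenvectors $(1,-1,1,-1)$, $(1,0,-1,0)$ and $(0,1,0,-1)$, with eigenvalues $4$, $2+2\kappa_1$ and $2+2\kappa_2$. Hence
$$\Cov(\eta_1,\eta_3)=\frac14\Big(1-\frac1{1+\kappa_1}-\frac1{1+\kappa_2}\Big)=\frac{\kappa_1\kappa_2-1}{4(1+\kappa_1)(1+\kappa_2)}.$$
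With one diagonal, however strong, the covariance is negative. With both it can be positive, although the heights remain log-concave and positively associated. For Gaussian weights on planar graphs, the sign is a classical property of electrical networks; see Curtis, Ingerman and Morrow \cite{CIM}.

\medskip\noindent\textbf{A triangle.}
A cycle of length three has no cross, whatever the graph. Let $\phi$ be a uniformly distributed order-preserving map from a finite partially ordered set to $[0,1]$. After adjoining a vertex that represents the value $0$, its differences follow a model of the form \eqref{model}. Theorem~\ref{thm:main}, applied to a triangle $(y,x,z)$, gives
$$\PP(\phi_x<\phi_y,\ \phi_x<\phi_z)\ge\PP(\phi_x<\phi_y)\,\PP(\phi_x<\phi_z).$$
This is the XYZ inequality of Shepp \cite{shepp}.

\medskip\noindent\textbf{Two departures.}
In \eqref{lpp}, take $K=2$ and all rates equal to one. Then $F_1=s_{11}+s_{12}$ and $F_2-F_1=(s_{21}-s_{12})^++s_{22}$. Therefore $\Cov(F_1,F_2-F_1)=\Cov(s_{12},e^{-s_{12}})=-1/4$.

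\medskip\noindent\textbf{The open TASEP on two sites.}
The states $00$, $01$, $10$, $11$ have stationary probabilities proportional to $\alpha^{-2}$, $(\alpha\beta)^{-1}$, $\alpha^{-1}+\beta^{-1}$, $\beta^{-2}$. The covariance of the two occupation variables has the sign of $1-\alpha-\beta$. So the condition $\alpha+\beta\ge1$ in Theorem~\ref{thm:tasep}(b) cannot be weakened.

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sub:aux} treats integer-valued models with finitely many states on planar graphs. The results of Section~\ref{sec:model} are derived from this case in Subsections~\ref{sub:main} and~\ref{sub:appl}.

\subsection{Auxiliary results}\label{sub:aux}

It is useful to allow interactions on cliques, that is, on sets of pairwise adjacent vertices. Call $q:\Z^Q\to[0,\infty)$ \emph{regular} if, for all $\phi,\psi\in\Z^Q$,
\begin{equation}\label{regular}
q(\phi+1)=q(\phi)\qquad\text{and}\qquad q(\phi)q(\psi)\le q(\phi\vee\psi)\,q(\phi\wedge\psi).
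\end{equation}
Here $\phi+1$ is obtained by adding one to each coordinate. Products of regular functions are regular. If $p$ is log-concave, then $p(\phi_y-\phi_x)$ is regular. Indeed, the differences of $\phi\vee\psi$ and $\phi\wedge\psi$ along the edge lie between those of $\phi$ and $\psi$, and have the same sum.

Call $\pi:\Z^V\to[0,\infty)$ \emph{admissible} for $G$ if it is a finite product of regular functions, each depending on the coordinates in one clique of $G$, and if $\{\phi:\phi_{v_0}=0,\ \pi(\phi)>0\}$ is finite and nonempty. In this subsection $\pi$ is admissible and $\PP$ is the probability proportional to $\pi$ on that set. The law of the differences of $\phi$ does not depend on which vertex is pinned at zero.

We use the theorem of Ahlswede and Daykin \cite{AD}: if nonnegative, finitely supported functions on $\Z^d$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Applied to four sections of a regular function, it shows that summing out some coordinates preserves regularity, provided the sums have finitely many nonzero terms. In particular, for each nonempty $A\subset V$, the function
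$$\pi_A(\xi)=\sum_{\phi\in\Z^V:\ \phi|_A=\xi}\pi(\phi),\qquad\xi\in\Z^A,$$
is regular. The first lemma is a standard form of monotonicity (compare \cite{shef}).

\begin{lem}\label{lem:sandwich}
Let $v_0\in A\subset V$ and $v\notin A$. Let $\xi,\xi'$ be values of $\phi|_A$ with positive probability such that $\xi\le\xi'\le\xi+1$. Then there is a pair $(L,L')$ with $L'-L\in\{0,1\}$ whose marginals are the conditional laws of $\phi_v$ given $\phi|_A=\xi$ and given $\phi|_A=\xi'$.
\end{lem}

\begin{proof}
Denote these laws by $\nu$ and $\nu'$. For $l>m$, regularity of $\pi_{A\cup\{v\}}$ at the points $(\xi,l)$ and $(\xi',m)$ gives $\nu(l)\nu'(m)\le\nu'(l)\nu(m)$. Summing over $l>k\ge m$ yields $\nu((k,\infty))\le\nu'((k,\infty))$ for each $k$. The same argument for the pair $\xi'\le\xi+1$, together with shift invariance, shows that $\nu'$ is stochastically smaller than $\nu$ shifted by one. It suffices to take for $L$ and $L'$ the quantile transforms of a common uniform variable.
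\end{proof}

\begin{lem}\label{lem:interval}
The values that $\eta_1$ takes with positive probability form an interval of $\Z$.
\end{lem}

\begin{proof}
Write $\pi_{\{v_0,v_1\}}(x,y)=r(y-x)$. For $l<m$, regularity at $(1,l+1)$ and $(0,m)$ gives $r(l)r(m)\le r(m-1)r(l+1)$. So $r(l+1)>0$ whenever $r(l)r(m)>0$.
\end{proof}

Suppose now that $G$ is drawn in the plane with $\cC$ bounding a face. Place a new vertex in that face and join it to all vertices of $\cC$. Add edges until the simple plane graph is maximal, so that every face is a triangle, and then delete the new vertex. Adding edges preserves admissibility. We may therefore assume that $G$ is a \emph{triangulated disc}: the cycle $\cC$ bounds the outer face, and all other faces are triangles. A set of vertices is called connected if it induces a connected subgraph.

\begin{lem}\label{lem:topology}
Let $G$ be a triangulated disc. Let $A_0\ni v_0$ and $A_1\ni v_1$ be disjoint connected sets, and put $A=A_0\cup A_1$. Suppose that no vertex outside $A$ has neighbours in both $A_0$ and $A_1$. Then no component of $G-A$ has neighbours in both $A_0$ and $A_1$.
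\end{lem}

\begin{proof}
Suppose that a component $S$ has neighbours in both sets. There is then a cycle $\Gamma$ which starts at $v_0$, runs through $A_0$, then through $S$, then through $A_1$ to $v_1$, and closes with the edge $v_1v_0$. Call an edge marked if it joins $A_0$ to $S$. The cycle $\Gamma$ has exactly one marked edge.

The edge set of $\Gamma$ is the sum modulo two of the triangles that it encloses. Hence some triangle has an odd number of marked edges. A triangle with all its vertices in $A_0\cup S$ has an even number of them. So this triangle has vertices $x\in S$, $y\in A_0$ and $z\notin A_0\cup S$. As $z$ is a neighbour of the component $S$, it belongs to $A$, and thus to $A_1$. Then $x$ has neighbours in both $A_0$ and $A_1$, a contradiction.
\end{proof}

The next proposition is the core of the argument.

\begin{proposition}\label{prop:coupling}
Let $G$ be a triangulated disc, and suppose that $\eta_1$ takes both values $l$ and $l+1$ with positive probability. There is a coupling of $\phi\sim\PP(\cdot\mid\eta_1=l)$ and $\phi'\sim\PP(\cdot\mid\eta_1=l+1)$ whose increments satisfy $\eta_j'\le\eta_j$ for all $j=2,\dots,n$.
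\end{proposition}

\begin{proof}
We construct $\phi$ and $\phi'$ on a growing set $A$. At each stage, $u=\phi'-\phi$ takes only the values $0$ and $1$ on $A$, and both sets $A_i=\{v\in A:u_v=i\}$ are connected. We start from
$$A=\{v_0,v_1\},\qquad(\phi_{v_0},\phi_{v_1})=(0,l),\qquad(\phi'_{v_0},\phi'_{v_1})=(0,l+1).$$

As long as some vertex outside $A$ has neighbours in both $A_0$ and $A_1$, take the first such vertex $v$ in a fixed order. Sample $(\phi_v,\phi_v')$ by Lemma~\ref{lem:sandwich}, with $\xi=\phi|_A$, $\xi'=\phi'|_A$ and fresh randomness, and add $v$ to $A$. Whether $u_v=0$ or $u_v=1$, the sets $A_0$ and $A_1$ remain connected, because $v$ is adjacent to both.

When this procedure stops, Lemma~\ref{lem:topology} shows that each component $S$ of $G-A$ has all its outside neighbours in a single set $A_{i(S)}$. A clique that meets $S$ is contained in the union of $S$ and these neighbours. Thus, under $\PP$ and given the values on $A$, the configurations on different components are independent, and the law on $S$ depends only on the values at its neighbours. On those neighbours $\phi'=\phi+i(S)$. By shift invariance, the conditional law on $S$ given $\phi'|_A$ is the conditional law given $\phi|_A$, shifted by $i(S)$. We complete the construction by sampling $\phi$ outside $A$ from its conditional law given $\phi|_A$, and by setting $\phi'=\phi+i(S)$ on each $S$.

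At every step, given the whole history, the new values of $\phi$ have their $\PP$-conditional law given the values of $\phi$ already constructed. By backward induction on the steps, the law of the completed $\phi$ given the history at any stage is $\PP$ conditioned on its values on the current set $A$. At the initial stage this is $\PP(\cdot\mid\eta_1=l)$. The same reasoning applies to $\phi'$, so the marginals are correct.

Now $V$ is the disjoint union of the connected sets $\{u=0\}\ni v_0$ and $\{u=1\}\ni v_1$. Suppose that $u_{v_j}=0$ and $u_{v_k}=1$ for some $1<j<k<n$. Then there are vertex-disjoint paths from $v_0$ to $v_j$ and from $v_1$ to $v_k$. They are disjoint arcs in a closed disc whose endpoints alternate on the boundary, which is impossible. Consequently
$$1=u_{v_1}\ge u_{v_2}\ge\dots\ge u_{v_n}=0,$$
and $\eta_j'-\eta_j=u_{v_j}-u_{v_{j-1}}\le0$ for $j\ge2$.
\end{proof}

\begin{proposition}\label{prop:planar}
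If $G$ can be drawn in the plane with $\cC$ bounding a face, then $\eta=(\eta_1,\dots,\eta_n)$ is NA for every admissible $\pi$.
\end{proposition}

\begin{proof}
We may assume that $G$ is a triangulated disc. Let $h$ be a nondecreasing function of $\eta_2,\dots,\eta_n$. By Lemma~\ref{lem:interval} and Proposition~\ref{prop:coupling}, $\E(h\mid\eta_1=l)$ is nonincreasing in $l$. Since any edge of $\cC$ can be taken as the first, we obtain, for all $i$ and $l$,
\begin{equation}\label{onevsrest}
\Cov(h,\one_{\{\eta_i>l\}})\le0\qquad\text{if $h$ is a nondecreasing function of $(\eta_j)_{j\ne i}$.}
\end{equation}

We argue by induction on the number of values that $\eta$ takes with positive probability. Let $f$ and $g$ be nondecreasing functions of $(\eta_i)_{i\in I}$ and $(\eta_j)_{j\in J}$, where $I\cap J=\emptyset$. If $(\eta_i)_{i\in I}$ is constant, then $\Cov(f,g)=0$. This includes the initial case of the induction. Otherwise, since $\eta_1+\dots+\eta_n=0$,
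$$0=\sum_{i=1}^n\Cov(f,\eta_i)=\sum_{(i,l)}\Cov(f,\one_{\{\eta_i>l\}}),$$
where the last sum is over the finitely many pairs with $0<\PP(\eta_i>l)<1$. At least one such pair has $i\in I$. By \eqref{onevsrest}, all terms with $i\notin I$ are nonpositive. Hence there is an event $B=\{\eta_i>l\}$ with
$$i\in I,\qquad0<\PP(B)<1,\qquad\Cov(f,\one_B)\ge0.$$
Since $i\notin J$, inequality \eqref{onevsrest} also gives $\Cov(g,\one_B)\le0$.

Conditioning on $B$ or on $B^c$ multiplies $\pi$ by a log-concave weight on one edge. Both conditional laws are therefore admissible, and $\eta$ takes fewer values under each of them. By the induction hypothesis,
$$\Cov(f,g)=\PP(B)\Cov(f,g\mid B)+\PP(B^c)\Cov(f,g\mid B^c)+\frac{\Cov(f,\one_B)\Cov(g,\one_B)}{\PP(B)\PP(B^c)}\le0.$$
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:lse}}\label{sub:main}

Suppose that $V=A\cup B$, that $A$ contains the vertices of $\cC$, that $|A\cap B|\le3$, and that no edge joins $A\setminus B$ to $B\setminus A$. The corresponding \emph{reduction} deletes $B\setminus A$ and adds all missing edges within $A\cap B$. We use the following form of the two paths theorem (Robertson and Seymour \cite{RS}; see also \cite[Theorem 1.3]{KTW}): \emph{if $\cC$ has no cross, then a finite sequence of reductions leads to a graph that can be drawn in the plane with $\cC$ bounding a face.}

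\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) First let $\pi$ be admissible for $G$, and consider one reduction. For large $L$, multiplying $\pi$ by $\one_{\{|\phi_x-\phi_y|\le L\}}$ for every edge $xy$ does not change it, so we include these factors. Every clique that meets $B\setminus A$ is contained in $B$. Multiply the factors attached to such cliques and sum over the values on $B\setminus A$. As $G$ is connected, the sums have finitely many nonzero terms. The result is a regular function of $\phi|_{A\cap B}$, and $A\cap B$ is a clique of the reduced graph. Thus $\pi_A$ is admissible for the reduced graph, which is still connected, and the law of $\eta$ is unchanged. By the two paths theorem and Proposition~\ref{prop:planar}, $\eta$ is NA.

Next let $\mathbb S=\Z$, with weights satisfying $(A_1)$ and $(A_2)$. For large $L$, the truncated weights $p_e\one_{[-L,L]}$ define an admissible model. These models converge in law to the original one as $L\to\infty$, so $\eta$ is NA by Remark~\ref{rem:closure}.

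Finally let $\mathbb S=\R$. The function \eqref{model} is log-concave on $\R^{V\setminus\{v_0\}}$ and has a positive finite integral. It is therefore bounded by $Ce^{-c|\phi|}$ for some $c,C>0$. It is also continuous outside the boundary of its convex support, which is a null set. Hence its Riemann sums against bounded continuous functions converge. It follows that the weights $l\mapsto p_e(\varepsilon l)$ on $\Z$ satisfy $(A_1)$ and $(A_2)$ for small $\varepsilon>0$, and that the corresponding fields, multiplied by $\varepsilon$, converge in law to $\phi$. Remark~\ref{rem:closure} applies again.

(b) Take a cross, formed by a path $P$ from $v_i$ to $v_k$ and a path $P'$ from $v_j$ to $v_l$. Let $U$ consist of the vertices of $P$ together with $v_i,\dots,v_{j-1}$ and $v_k,\dots,v_{l-1}$. Let $U'$ consist of the vertices of $P'$ together with the remaining vertices of $\cC$. These two sets are connected and disjoint. Use the weight $\one_{\{0\}}$ on edges inside $U$ or inside $U'$, and the weight $\one_{\{-1,0,1\}}$ on all other edges. Then $(A_1)$ and $(A_2)$ hold, and $\phi$ is constant on $U$ and on $U'$. Hence $\eta_j=\eta_l$. This variable is not constant, because both $0$ and $\one_{U'}-\one_{U'}(v_0)$ have positive weight. So $\Cov(\eta_j,\eta_l)>0$.
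\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lse}]
Put $t_j=1/N$ for $j>N$. Then $\E t_j=1/N$ for all $j$, and the gaps are NSD by Theorem~\ref{thm:main} and Remark~\ref{rem:closure}. By Pr\'ekopa's theorem, each $\eta_j$ has a log-concave density. A positive variable with such a density has an increasing failure rate, so $\E\eta_j^3\le6(\E\eta_j)^3$ for $j\le N$ \cite{BarP}. Thus $\E t_j^3\le6N^{-3}$, and the result of \cite{BTV} applies with $r=1$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:queue}, \ref{thm:tasep} and \ref{thm:kpz}}\label{sub:appl}

\begin{proof}[Proof of Theorem \ref{thm:queue}]
Let $G_0$ be the grid $\{1,\dots,n\}\times\{1,\dots,K\}$, with edges oriented towards increasing coordinates, together with a vertex $o$ and an edge from $o$ to $(1,1)$. We use the geometric RSK correspondence, in the form given by O'Connell, Sepp\"al\"ainen and Zygouras \cite[Section 3]{OSZ}. It is a bijection $(\log w_{jk})\mapsto(\phi_{jk})$ of $\R^{n\times K}$ which preserves Lebesgue measure and has the following properties.
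\begin{itemize}
\item For each $j$, $\phi_{jK}$ equals the free energy $F_j$ in \eqref{polymer}.
\item The row sums and column sums of $(\log w_{jk})$ are linear functions of $\phi$.
\item With $\phi_o=0$, we have $\sum_{j,k}1/w_{jk}=\sum_{(x,y)}e^{-(\phi_y-\phi_x)}$, where $(x,y)$ runs over the edges of $G_0$.
\end{itemize}
The density of $(\log w_{jk})$ is proportional to $\exp\big(-\sum(\gamma_j+\delta_k)\log w_{jk}-\sum1/w_{jk}\big)$. The first sum is linear in $\phi$. It is therefore a linear combination of the differences of $\phi$ along the edges of a spanning tree of $G_0$. Hence $\phi$ has a density of the form \eqref{model}, with the log-concave weights $p_e(x)=\exp(-c_ex-e^{-x})$ for some real constants $c_e$.

Place $o$ in the outer face of the grid, and join it also to $(1,K)$ and $(n,K)$ by edges of weight one. The graph can be drawn so that the cycle $(o,(1,K),\dots,(n,K))$ bounds a face. Theorem~\ref{thm:main} gives the claim for \eqref{polymer}.

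Now replace $\theta_{jk}$ by $\varepsilon\theta_{jk}$ and let $\varepsilon\to0$. Then $\varepsilon\log w_{jk}$ converges in law to an exponential variable with rate $\theta_{jk}$. Moreover, $\varepsilon F_j$ differs from $\max_{\omega\in\Pi_j}\sum_{(i,k)\in\omega}\varepsilon\log w_{ik}$ by at most $\varepsilon\log|\Pi_j|$. The claim for \eqref{lpp} follows from Remark~\ref{rem:closure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tasep}]
(a) Let $J_k$ be the number of jumps made up to time $T$ by the particle starting at $-k$. For a partition $\mu$, let $f^\mu$ be the number of standard tableaux of shape $\mu$. Let $s_\mu(1^M)$ be the number of semistandard tableaux of that shape with entries at most $M$.

We use the following consequence of the Robinson--Schensted correspondence (O'Connell \cite{oc}; see also Borodin and Ferrari \cite{BF}). Fix $K$, and choose a semistandard tableau with entries at most $K$ so that each tableau of shape $\mu$ has probability
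\begin{equation}\label{schur}
e^{-KT}\,\frac{T^{|\mu|}f^\mu}{|\mu|!}.
\end{equation}
Then the numbers of entries equal to $k$ in row $k$, for $k=1,\dots,K$, have the joint law of $(J_1,\dots,J_K)$. We will approximate this law by uniform line ensembles.

Let $L$ be large, $c=\lfloor L^2/T\rfloor$ and $M=L+c$. Choose uniformly an array $\rho:\{1,\dots,L\}^2\to\{0,\dots,c\}$ that is nondecreasing in both coordinates. Equivalently, choose uniformly a chain of Young diagrams $\lambda^1\subset\dots\subset\lambda^c$ in the $L\times L$ square, where $\lambda^m=\{\rho<m\}$. Encode these diagrams by
$$h_m(x)=\#\{k\le L:\lambda^m_k-k<x\},\qquad-L\le x\le L.$$
Then $h_1\ge\dots\ge h_c$ is uniform among ordered families of paths from $0$ to $L$ with steps in $\{0,1\}$. By Remark~\ref{rem:lines}, the steps of $h_1$ are NA. These steps are the occupation variables of the set $\{\lambda^1_k-k:k\le L\}$.

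The array $\rho(k,j)+k$ is a uniform semistandard tableau of square shape $\square=(L^L)$ with entries at most $M$. Its row $k$ contains exactly $\lambda^1_k$ entries equal to $k$. Fix $K$ and a tableau of shape $\mu$ with entries at most $K$. For large $L$, the probability that the entries at most $K$ form this tableau is
$$\frac{s_{\square/\mu}(1^{M-K})}{s_\square(1^M)}=\frac{s_\square(1^{M-K})}{s_\square(1^M)}\cdot\frac{s_\nu(1^{M-K})}{s_\square(1^{M-K})},\qquad\nu_i=L-\mu_{L+1-i},$$
where we rotated the skew shape by a half turn. Since $L^2/M\to T$, the hook-content formula gives
$$\frac{s_\square(1^{M-K})}{s_\square(1^M)}=\prod_{k,j\le L}\Big(1-\frac K{M+j-k}\Big)\to e^{-KT}.$$
For the second ratio, use Weyl's formula $s_\nu(1^m)=\prod_{i<j\le m}(\nu_i-\nu_j+j-i)/(j-i)$. The pairs $i<j\le L$ contribute $s_\mu(1^L)$, and the pairs $i\le L<j$ give telescoping products. We obtain
$$\frac{s_\nu(1^{M-K})}{s_\square(1^{M-K})}=s_\mu(1^L)\prod_{(r,u)\in\mu}\frac{L+r-u}{M-K+r-u}\to\frac{T^{|\mu|}f^\mu}{|\mu|!},$$
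because $s_\mu(1^L)\sim L^{|\mu|}f^\mu/|\mu|!$. The probability thus tends to \eqref{schur}.

Hence $(\lambda^1_1,\dots,\lambda^1_K)$ converges in law to $(J_1,\dots,J_K)$ for every $K$. The first $K$ particles determine the occupation variables in a given finite window as soon as the $K$th particle lies to its left. Since $J_K\le J_1<\infty$, the limiting probability of this event tends to one as $K\to\infty$. So the occupation variables in each finite window converge in law to those of the TASEP, which are therefore NA.

(b) Suppose first that $\alpha+\beta>1$. Put $x=(1-\alpha)/\alpha$ and $y=(1-\beta)/\beta$, so that $x,y\ge0$ and $xy<1$. By the matrix product formula of Derrida, Evans, Hakim and Pasquier \cite{DEHP}, in its bidiagonal representation, the stationary probability of $\zeta\in\{0,1\}^n$ is proportional to
$$\sum_{m_0,\dots,m_n\ge0}x^{m_0}y^{m_n}\prod_{j=1}^n\one_{\{\zeta_j-(m_j-m_{j-1})\in\{0,1\}\}},$$
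with $0^0=1$. The sum is finite because $xy<1$ and $|m_n-m_0|\le n$. Set $h_1(j)=\zeta_1+\dots+\zeta_j$ and $h_2(j)=h_1(j)-m_j$. These are two ordered lines with steps in $\{0,1\}$. Their initial and final distances carry the log-concave weights $x^m\one_{\{m\ge0\}}$ and $y^m\one_{\{m\ge0\}}$. Remark~\ref{rem:lines} shows that $\zeta$ is NA. The case $\alpha+\beta=1$ follows because the stationary law is continuous in the rates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kpz}]
(a) By Remark~\ref{rem:closure}, the property in (a) is preserved by restricting the index set, by increasing changes of index, by adding deterministic functions, by multiplying by positive constants, and by convergence of finite-dimensional distributions. By Theorem~\ref{thm:queue}, it holds for both sequences $(F_j)$. It remains to obtain $X$ from them by these operations.

In \eqref{lpp}, take all rates equal to one and $j=\lfloor K+2^{5/3}xK^{2/3}\rfloor$. As $K\to\infty$, the process
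$$x\mapsto\frac{F_j-(\sqrt j+\sqrt K)^2}{2^{4/3}K^{1/3}}$$
converges in finite-dimensional distributions to the Airy$_2$ process (Borodin and P\'ech\'e \cite{BP}).

For the KPZ equation, let $B_1,\dots,B_K$ be independent Brownian motions. Consider the O'Connell--Yor partition function
$$Z_K(s)=\int_{0=s_0<s_1<\dots<s_K=s}\exp\Big(\sum_{k=1}^K\big(B_k(s_k)-B_k(s_{k-1})\big)\Big)\,ds_1\cdots ds_{K-1}.$$
In \eqref{polymer}, fix $K$ and let $\theta_{jk}=\theta\to\infty$. The variables $\log(\theta w_{jk})$ have mean asymptotic to $1/(2\theta)$, variance asymptotic to $1/\theta$, and fourth moment $O(\theta^{-2})$. By the invariance principle, the processes $\sum_{j\le\theta s}\log(\theta w_{jk})$ converge jointly in law, locally uniformly, to $B_k(s)+s/2$. Each path in $\Pi_j$ has $j+K-1$ vertices, so
$$\theta^je^{F_j}=\theta^{1-K}\sum_{\omega\in\Pi_j}\prod_{(i,k)\in\omega}(\theta w_{ik}).$$
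For $j=\lfloor\theta s\rfloor$ this is a Riemann sum. It converges to $e^{s/2}Z_K(s)$ in finite-dimensional distributions for $s>0$. Thus $\log Z_K$ has the required property. Finally, by Nica \cite{nica}, there are deterministic functions $c_K$ such that $\log Z_K(\sqrt{TK}+x)-c_K(T,x)$ converges to $\log\mathcal Z(T,x)$ in finite-dimensional distributions as $K\to\infty$.

(c) Put $S=X(0)-X(-b)$ and $S'=X(d+b)-X(d)$. The variables $S\pm f$ and $S'\pm g$ are square integrable nondecreasing functions of two disjoint groups of increments. As in Newman \cite{new}, we add the two inequalities
$$\Cov(S+f,S'+g)\le0,\qquad\Cov(S-f,S'-g)\le0$$
to get $\Cov(f,g)\le-\Cov(S,S')$. Replacing $g$ by $-g$ bounds the absolute value. By stationarity,
$$-\Cov(S,S')=R(d)-2R(d+b)+R(d+2b).$$

(b) For $0\le x<y$, part (a) gives $R(y)-R(x)=\Cov(X(0),X(y)-X(x))\le0$. By (c), $R$ is midpoint convex on $[0,\infty)$. Being also monotone, it is convex.
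\end{proof}

\end{document}
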